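# A short proof of well-posedness for state-dependent maximal monotone differential inclusions, with their nonsmooth Lyapunov pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of B. K. Le's existence theorem for differential inclusions governed by a maximal monotone operator that depends on time and state. The assumptions and the velocity bound are the original ones. The proof applies twice the inequality defining Vladimirov's pseudo-distance, and otherwise needs only the theorems of Minty and Arzelà–Ascoli. We also reprove Le's characterization of nonsmooth Lyapunov pairs, by differentiating an inf-convolution along the trajectory, and close a gap in the original argument for it.

**Keywords** Differential inclusions, maximal monotone operators, pseudo-distance, Lyapunov pairs, sweeping processes

**AMS subject classifications** 34A60, 47H05, 49J52, 37B25

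## 1 Introduction

We are concerned with the Cauchy problem
$$
\dot x(t)\in f(t,x(t))-A_{t,x(t)}(x(t))\quad\text{a.e. } t\in[t_0,T],\qquad x(t_0)=x_0\in\operatorname{dom}A_{t_0,x_0},\tag{1}
$$
in which $f$ is continuous and every $A_{t,x}$ is maximal monotone on $\mathbb R^n$. For a fixed operator the theory is classical [5], and for time-dependent operators see [3, 11, 17]. Normal cones to moving convex sets give Moreau's sweeping process [14] and its state-dependent version [12].

The general problem was introduced by Le [13]. His main result, on which the rest of that paper is built, is the existence theorem [13, Theorem 3.1]. His proof bounds an implicit scheme with a resolvent lemma of Kunze and Monteiro Marques, an unrolled recursion and a discrete Gronwall lemma. It then lifts the operators to $L^2$, checks that the lifts are maximal, estimates their pseudo-distance, and concludes by weak compactness and a closedness lemma. Further existence results are in [2, 15, 16]. The last of these rests on comparison theorems and a multivalued fixed point theorem. In the time-dependent case, [3] identifies the limit by weak compactness, Mazur's theorem and an approximation lemma for test points.

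We keep Le's scheme and use none of these tools. One induction bounds the discrete velocities. To identify the limit, we freeze the operator at a single time and choose one point of its graph. All nearby discrete velocities then lie in one half-space, and so do their averages, the difference quotients. The one-step estimate is a form of the computation behind the resolvent lemma of [11]. Testing against a fixed point of the graph is Minty's device, used as in Bénilan's integral solutions [4]. What makes the proof short is that the pseudo-distance lets the *same* test point serve all nearby operators.

The argument identifies the velocities at every time, which also shortens the study of Lyapunov pairs (see [1, 9, 10] for earlier settings). For the sufficiency part of [13, Theorem 4.1] we use a quadratic inf-convolution, a tool borrowed from [6]. The time variable gets a separate weight, as is customary for viscosity solutions [8].

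Section 2 lists the standard facts we need. Section 3 proves existence and uniqueness. Lyapunov pairs are treated in Section 4 and sweeping processes in Section 5, and Section 6 concludes.

## 2 Mathematical backgrounds

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $d_H$ for the Hausdorff distance. For $x\in K$ we put $N(K,x)=\{\nu:\langle\nu,y-x\rangle\le0\ \ \forall y\in K\}$.

A monotone operator $B$ is *maximal* if $u\in B(y)$ whenever $\langle u-w,y-z\rangle\ge0$ for all $z$ and all $w\in B(z)$. The element of least norm in $B(y)$ is denoted by $B^0(y)$. Vladimirov's pseudo-distance [17] is
$$
\operatorname{dis}(B_1,B_2)=\sup\Big\{\frac{\langle u-w,z-y\rangle}{1+|u|+|w|}:\ u\in B_1(y),\ w\in B_2(z)\Big\}.
$$

**Proposition 2.1** (Minty; see [5]). *If $B$ is maximal monotone on $\mathbb R^n$, then $I+hB$ is onto for every $h>0$, and the closure of $\operatorname{dom}B$ is convex.*

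Section 3 needs nothing more. In Section 4, a vector $\zeta$ is a *proximal normal* to a closed set $S$ at $z\in S$ if $\langle\zeta,z'-z\rangle\le\sigma|z'-z|^2$ for some $\sigma$ and all $z'\in S$. Let $V$ be lower semicontinuous (lsc) and finite at $p$. We write $\zeta\in\partial^PV(p)$ if $(\zeta,-1)$ is a proximal normal to $\operatorname{epi}V$ at $(p,V(p))$. Equivalently [7, Chapter 1], for some $\sigma$,
$$
V(p')\ge V(p)+\langle\zeta,p'-p\rangle-\sigma|p'-p|^2\quad\text{for } p'\text{ near }p.
$$
We write $\zeta\in\partial^\infty V(p)$ if $(\zeta,0)$ is a limit of proximal normals to $\operatorname{epi}V$ at points tending to $(p,V(p))$.

The next two facts are used only in Section 4.2.

**Proposition 2.2** (Moreau [14], applied forward and backward in time). *Let $K(\cdot)$ have nonempty closed convex values and be $L$-Lipschitz for $d_H$ on an interval. Through each point of its graph passes an $L$-Lipschitz selection $y(\cdot)$ such that, for a.e. $t$, one of the vectors $\pm\dot y(t)$ lies in $N(K(t),y(t))$.*

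**Proposition 2.3** (sum rule, [7, Chapter 1]). *Let $g$ be lsc and finite at $p$, let $\chi$ be $\ell$-Lipschitz near $p$, and let $g+\chi$ have a local minimum at $p$. For each $\varepsilon>0$ there are $p'$ and $\zeta\in\partial^Pg(p')$ with $|p'-p|\le\varepsilon$ and $|\zeta|\le\ell+\varepsilon$.*

## 3 Well-posedness of the problem

Fix $T>0$. The hypotheses are those of [13].

**Assumption 1.** The operators $A_{t,x}$, for $(t,x)\in[0,T]\times\mathbb R^n$, are maximal monotone. There are $L_1\ge0$, $0\le L_2<1$ and $c_A>0$ such that

- (1.1) $\operatorname{dis}(A_{t,x},A_{s,x'})\le L_1|t-s|+L_2|x-x'|$;
- (1.2) $|A^0_{t,x}(y)|\le c_A(1+|x|+|y|)$ for $y\in\operatorname{dom}A_{t,x}$.

**Assumption 2.** The map $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ is continuous, and $|f(t,x)|\le c_f(1+|x|)$.

Written out, (1.1) says that for $u\in A_{t,x}(y)$ and $w\in A_{s,x'}(z)$,
$$
\langle u-w,z-y\rangle\le(1+|u|+|w|)\,(L_1|t-s|+L_2|x-x'|).\tag{2}
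$$
Put
$$
F(t,x)=f(t,x)-A_{t,x}(x),\qquad \mathcal A_1=\{(t,x):x\in\operatorname{dom}A_{t,x}\}.
$$
Choose any $\delta>0$ with $\tilde L_2:=(1+\delta)L_2<1$, and set
$$
c_1=c_f+c_A+\frac{1+c_A}{4\delta}+(1+\delta)L_1,\qquad \gamma=\frac{2c_1}{1-\tilde L_2},\qquad m(x)=(2|x|+\gamma)e^{3\gamma}.
$$
This continuous function $m$ is exactly the one in [13].

**Theorem 3.1** (Existence). *Under Assumptions 1 and 2, problem (1) has a Lipschitz solution for every $(t_0,x_0)\in\mathcal A_1$, with*
$$
|\dot x(t)|\le\gamma(1+2|x_0|)e^{2\gamma(t-t_0)}\quad\text{a.e.}\tag{3}
$$
*In particular, for $t\le t_0+1$ one has $|\dot x(t)|\le m(x_0)$ a.e. and $|x(t)|\le|x_0|+m(x_0)$. Moreover, for every $t\in[t_0,T)$,*
$$
\text{each cluster point of }\ \frac{x(t+\tau)-x(t)}{\tau}\ \text{ as }\tau\downarrow0\ \text{ lies in }F(t,x(t)).\tag{4}
$$

**Proof.** We may assume $t_0<T$. Let $h=(T-t_0)/N$, $t_i=t_0+ih$, $x_{-1}=x_0$ and $v_{-1}=0$. With $f_i=f(t_i,x_i)$, Minty's theorem gives successive points $x_{i+1}=x_i+hv_i$ such that
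$$
f_i-v_i\in A_{t_{i+1},x_i}(x_{i+1}).\tag{5}
$$

*Step 1: test (5) against the previous point.* We have $x_i\in\operatorname{dom}A_{t_i,x_{i-1}}$, also for $i=0$. Put
$$
w_i=A^0_{t_i,x_{i-1}}(x_i),\qquad b=|f_i|+|w_i|,\qquad \ell=L_1+L_2|v_{i-1}|.
$$
Inequality (2), divided by $h$, gives $|v_i|^2-b|v_i|\le(1+b+|v_i|)\ell$, that is,
$$
|v_i|\,(|v_i|-b-\ell)\le(1+b)\ell.
$$
If $|v_i|>2b+\ell+\sqrt\ell$, the left side would exceed $(\ell+\sqrt\ell)(b+\sqrt\ell)\ge(1+b)\ell$. Hence
$$
|v_i|\le2b+\ell+\sqrt\ell\le2b+(1+\delta)\ell+\frac1{4\delta}.\tag{6}
$$

Let $\rho_i=(1+2|x_0|)(1+2\gamma h)^i$. We claim that
$$
1+2\max(|x_{i-1}|,|x_i|)\le\rho_i\quad\text{and}\quad|v_{i-1}|\le\gamma\rho_i .
$$
This is clear for $i=0$. If it holds for $i$, then $b\le(c_f+c_A)\rho_i$, and (6) gives
$$
|v_i|\le2c_1\rho_i+\tilde L_2\gamma\rho_i=\gamma\rho_i,\qquad 1+2|x_{i+1}|\le\rho_i+2h\gamma\rho_i=\rho_{i+1}.
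$$
So the claim holds for $i+1$.

Since $|v_i|\le\gamma\rho_i$, the polygons $x^N$ through the points $(t_i,x_i)$ satisfy (3). By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $x$ satisfying (3) and $x(t_0)=x_0$. The bounds involving $m(x_0)$ follow because $\max(1,\gamma)\le e^\gamma$.

*Step 2: test (5) against a frozen point.* Fix $t\in[t_0,T)$ and put $p=(t,x(t))$. Take any $z$, any $w\in A_p(z)$ and any $\varepsilon>0$. By (2),
$$
\langle f_i-v_i-w,\ z-x_{i+1}\rangle\le(1+|f_i-v_i|+|w|)\,(L_1|t_{i+1}-t|+L_2|x_i-x(t)|).
$$
The vectors $f_i$ and $v_i$ are bounded independently of $i$ and $N$. When $t_i$ is near $t$ and $N$ is large, $x_i$ and $x_{i+1}$ are near $x(t)$, and $f_i$ is near $f(p)$. So there is $\tau_0>0$ such that, for all large $N$ in the subsequence,
$$
\langle f(p)-\dot x^N(s)-w,\ z-x(t)\rangle\le\varepsilon\quad\text{for a.e. }s\in[t,t+\tau_0].
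$$
Average over $[t,t+\tau]$ and let $N\to\infty$:
$$
\Big\langle f(p)-\frac{x(t+\tau)-x(t)}\tau-w,\ z-x(t)\Big\rangle\le\varepsilon\quad\text{for }0<\tau\le\tau_0.
$$
Since $\varepsilon$ is arbitrary, every cluster point $v$ of the quotients satisfies $\langle f(p)-v-w,\ x(t)-z\rangle\ge0$. This holds for all $(z,w)$ in the graph of $A_p$, so maximality gives $f(p)-v\in A_p(x(t))$. This is (4). As $x$ is differentiable almost everywhere, it solves (1). ∎

**Assumption 3.** On bounded sets, uniformly in $t$, the map $f(t,\cdot)$ is Lipschitz and the map $x\mapsto A_{t,x}(x)$ is hypo-monotone, that is, monotone after adding a multiple of the identity.

Under this assumption each bounded set has a constant $k>0$ such that, for $y,u$ in that set,
$$
\langle w-v,y-u\rangle\le k|y-u|^2\quad\text{whenever } w\in F(t,y),\ v\in F(t,u).\tag{7}
$$

**Theorem 3.2** (Uniqueness). *Under Assumptions 1–3, the solution of (1) is unique.*

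**Proof.** The argument is the usual one, as in [13]. If $x$ and $y$ are solutions, then $e^{-2kt}|x(t)-y(t)|^2$ is nonincreasing by (7), and it vanishes at $t_0$. ∎

This completes the proof of the main result.

## 4 Stability analysis through nonsmooth Lyapunov pairs

Assumptions 1–3 are now in force. Let $a\ge0$, and let $V$ and $W\ge0$ be proper lsc functions on $[0,T]\times\mathbb R^n$, extended by $+\infty$, with $\operatorname{dom}V\subset\mathcal A_1$. As in [13], put
$$
M(x)=c_f+c_A+(c_f+2c_A+1)(|x|+m(x)).
$$
Passing to the limit in (2) and using maximality shows that $\{(p,y,u):u\in A_p(y)\}$ is closed. In particular $F$ has closed graph.

### 4.1 The characterization

For $p\in\operatorname{dom}V$ and $\mu>0$, consider two conditions.

- $(P_\mu)$: each $(\theta,\xi)\in\partial^PV(p)$ admits $v\in F(p)\cap\mu\mathbb B$ with $\theta+\langle\xi,v\rangle+aV(p)+W(p)\le0$.
- $(S_\mu)$: each $(\theta,\xi)\in\partial^\infty V(p)$ admits $v\in F(p)\cap\mu\mathbb B$ with $\theta+\langle\xi,v\rangle\le0$.

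Since $F(p)\cap\mu\mathbb B$ is compact, these are the sup–min inequalities of [13]. They are imposed only at times $t<T$, because at time $T$ the component $\theta$ can be increased at will. The version on $[0,+\infty)$ follows by letting $T$ vary.

**Theorem 4.1.** *The following are equivalent, where each statement is required for all $p_0=(t_0,x_0)\in\operatorname{dom}V$ with $t_0<T$.*

*(i) The solution of (1) satisfies, for all $t\in[t_0,T]$,*
$$
e^{a(t-t_0)}V(t,x(t))+\int_{t_0}^tW(s,x(s))\,ds\le V(p_0).\tag{8}
$$

*(ii) $(P_\mu)$ holds at $p_0$ with $\mu=M(x_0)$.*

*(iii) $(P_\mu)$ and $(S_\mu)$ hold at $p_0$ with $\mu=M(x_0)$.*

*(iv) $(P_\mu)$ and $(S_\mu)$ hold at $p_0$ for all sufficiently large $\mu$.*

**Proof.** Clearly (iii) implies (ii) and (iv). Lemma 4.1 below gives (ii) ⇒ (i), the case $t=T$ following by lower semicontinuity. Lemma 4.4 gives (iv) ⇒ (ii). It remains to prove (i) ⇒ (iii).

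Let $(\theta,\xi,-\lambda)$ be a proximal normal to $\operatorname{epi}V$ at $(p_0,r)$. Let $\beta$ be either $0$ or a real number less than $W(p_0)$. By (8), for small $\tau\ge0$,
$$
\big(t_0+\tau,\ x(t_0+\tau),\ e^{-a\tau}(r-\beta\tau)\big)\in\operatorname{epi}V.
$$
Insert this Lipschitz curve in the normal inequality, divide by $\tau$ and use (4). We obtain $v\in F(p_0)\cap m(x_0)\mathbb B$ with
$$
\theta+\langle\xi,v\rangle+\lambda(ar+\beta)\le0.\tag{9}
$$
Taking $\lambda=1$, $r=V(p_0)$ and $\beta\uparrow W(p_0)$ gives $(P_{m(x_0)})$. This deduction uses (8) only from $p_0$ and only for a short time.

If $(\theta,\xi)\in\partial^\infty V(p_0)$, apply (9) with $\beta=0$ to the approximating normals. Their components $\lambda$ tend to $0$, $m$ is continuous and $F$ has closed graph, so $(S_{m(x_0)})$ follows. Finally $m\le M$. ∎

**Lemma 4.1.** *Let $x$ be the solution from $p_0\in\operatorname{dom}V$, put $p(t)=(t,x(t))$, and let $t_0<t_1<T$. Let $Q\subset(-\infty,T)\times\mathbb R^n$ be a compact neighborhood of $p([t_0,t_1])$. If $(P_\mu)$ holds on $Q\cap\operatorname{dom}V$ for a single $\mu$, then (8) holds at $t_1$.*

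**Proof.** Enlarge $\mu$ so that $|\dot x|\le\mu$, and let $k$ be a constant for (7) on $Q$. For each $\varepsilon\in(0,1)$ there is $\Lambda\ge1$ such that
$$
\langle w-v,y-u\rangle\le k\big(|y-u|^2+\Lambda|t-s|^2+\varepsilon^2\big)\tag{10}
$$
for all $(t,y,w)$ and $(s,u,v)$ in the compact set $\operatorname{gph}F\cap(Q\times\mu\mathbb B)$. Otherwise, letting $\Lambda\to\infty$ would produce a limiting pair with $t=s$ that violates (7).

For $q=(s,u)$ define
$$
G(t,q)=\frac{e^{-(2k+a)t}}{2\varepsilon}\big(|x(t)-u|^2+\Lambda|t-s|^2+\varepsilon^2\big),\qquad
\varphi(t)=\min_{q\in Q}\,\big[V(q)+G(t,q)\big].
$$
The function $\varphi$ is Lipschitz on $[t_0,t_1]$, and $\varphi(t_0)\le V(p_0)+\varepsilon$.

Since $V$ is bounded below on $Q$, as long as $\varphi(t)\le|V(p_0)|+2$ every minimizer satisfies $|q-p(t)|\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ the minimizer is therefore interior to $Q$, and
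$$
(\theta,\xi):=-\nabla_qG(t,q)\in\partial^PV(q).
$$
Take $v$ from $(P_\mu)$ at $q$. By (10), $\langle\xi,\dot x(t)-v\rangle\le2kG$. The function $V(q)+G(\cdot,q)$ touches $\varphi$ from above at $t$. So, for almost every such $t$,
$$
\varphi'(t)=-(2k+a)G+\theta+\langle\xi,\dot x(t)\rangle\le-aG+\theta+\langle\xi,v\rangle\le-a\varphi(t)-W(q).
$$
Let $W_\varepsilon(t)$ be the minimum of $W$ on $p(t)+C\sqrt\varepsilon\,\mathbb B$. This is a nonnegative lsc function of $t$. Integration gives
$$
e^{a(t-t_0)}\varphi(t)+\int_{t_0}^tW_\varepsilon(s)\,ds\le V(p_0)+\varepsilon .
$$
In particular $\varphi$ never reaches $|V(p_0)|+2$, so the inequality holds up to $t_1$.

Now let $\varepsilon\downarrow0$. We have $\varphi(t_1)\ge V(q_\varepsilon)$ with $q_\varepsilon\to p(t_1)$, and $W_\varepsilon(t)\uparrow W(p(t))$. Lower semicontinuity and monotone convergence give (8). ∎

**Remark 4.1.** The equivalence of (i), (ii) and (iii) is now proved. So is their equivalence with (iv) when the threshold for $\mu$ is locally bounded in $p_0$.

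The proof of [13, Lemma 4.3] uses no bound on $v$, but it applies (7) at two different times. The assumptions do not allow this: the resulting inequality fails for $n=1$, $A=0$ and $f(t,x)=t$. Its correct replacement (10) needs bounded velocities. An arbitrary threshold therefore calls for an additional argument. We give it next; it is more technical and serves no other purpose.

### 4.2 Arbitrary thresholds in (iv)

Put
$$
K(t)=\{x:(t,x)\in\mathcal A_1\},\qquad Z(t,x)=F(t,x)\cap M(x)\mathbb B,\qquad L=1+\frac{L_1}{1-L_2}.
$$
Set $K(t)=K(0)$ for $t<0$. Call $\xi$ *tangent* at $(t,x)$ if it lies in the closure of $\mathbb R_+(K(t)-x)$.

**Lemma 4.2.** *The sets $K(t)$ are nonempty, closed and convex, and $K(\cdot)$ is $L$-Lipschitz. If $p=(t,x)$ and $v\in F(p)$, then*

*(a) $v-N(K(t),x)\subset F(p)$;*

*(b) $\min_{b\in Z(p)}\langle\xi,b\rangle\le\langle\xi,v\rangle$ for every $\xi$ tangent at $p$.*

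**Proof.** The set $D(p)=\operatorname{dom}A_p$ is closed by (1.2) and the closedness of the graph, hence convex. Maximality gives $A_p(y)+N(D(p),y)=A_p(y)$. We may thus add arbitrarily large normals in (2) and (7).

Doing so in (2), with $z\in D(s,x')$, $y=\operatorname{proj}(z,D(t,x))$ and the normal $z-y$, gives
$$
d_H(D(t,x),D(s,x'))\le L_1|t-s|+L_2|x-x'|.
$$
Doing so in (7) gives $N(D(t,x),x)\subset N(K(t),x)$ for $x\in K(t)$.

For any $z$, the continuous map $y\mapsto\operatorname{proj}(z,D(t,y))$ preserves the ball of center $z$ and radius $\operatorname{dist}(z,D(t,z))/(1-L_2)$. By Brouwer's theorem it has a fixed point $y$ in that ball. Then $y\in K(t)$ and $z-y\in N(D(t,y),y)\subset N(K(t),y)$, so $y$ is the projection of $z$ on $\overline{\operatorname{co}}\,K(t)$. We use three choices of $z$.

- Taking $z\in\overline{\operatorname{co}}\,K(t)$ shows that $K(t)$ is closed and convex.
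- Taking $z\in K(s)$ gives the Lipschitz bound.
- Taking $z\in x+N(K(t),x)$ gives $N(K(t),x)=N(D(p),x)$, hence (a).

As the normal cones agree, it suffices to prove (b) for $\xi\in D(p)-x$. Let $w$ be a cluster point of $A_p^0(x+\tau\xi)$ as $\tau\downarrow0$. Then $f(p)-w\in Z(p)$ by the growth bounds, and monotonicity gives $\langle\xi,f(p)-w\rangle\le\langle\xi,v\rangle$. ∎

**Lemma 4.3.** *Let $K,K'$ be closed convex sets, and let $K$ contain a $d$-dimensional ball with center $y$ and radius $r$. Suppose $y'\in K'$ and $d_H(K,K')+|y-y'|\le r/4$. Then $\dim K'\ge d$. If equality holds, $K'$ contains a $d$-dimensional ball with center $y'$ and radius $r/2$.*

**Proof.** Translate both centers to $0$. The ball then lies in $K'+\frac r4\mathbb B$. So the orthogonal projection $\pi$ onto $\operatorname{span}K'$ satisfies $|\pi e|\ge\frac34|e|$ on the span of the ball, and $\dim K'\ge d$.

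If equality holds, the projected ball contains the ball of radius $3r/4$ in $\operatorname{span}K'$, and it lies in $K'+\frac r4\mathbb B$. Comparing support functions in $\operatorname{span}K'$ gives the radius $r/2$. ∎

**Lemma 4.4.** *In Theorem 4.1, (iv) implies (ii).*

**Proof.** For $p\in\operatorname{dom}V$ and $\zeta=(\theta,\xi)$ define the lsc function
$$
H(p,\zeta)=\theta+\min_{b\in Z(p)}\langle\xi,b\rangle+aV(p)+W(p).
$$
Only times less than $T$ are considered. By (iv) and Lemma 4.2(b),
$$
H(p,\zeta)\le0\quad\text{if }\zeta\in\partial^PV(p)\text{ and }\xi\text{ is tangent at }p.\tag{11}
$$

Call a point *bad* if (ii) fails there. Suppose that bad points exist, and choose one, $\bar p=(\bar t,\bar x)$, with $d=\dim K(\bar t)$ maximal. Apply Lemma 4.3 at a relative interior point of $K(\bar t)$ near $\bar x$. This gives $r>0$ and a compact neighborhood $Q$ of $\bar p$ with the following property. For each bad $p_0=(s_0,u_0)\in Q$, the set $K(s_0)$ contains a $d$-dimensional ball of radius $r$ whose center $c$ satisfies $|c-u_0|\le1$.

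Fix such a $p_0$ and $\zeta=(\theta,\xi)\in\partial^PV(p_0)$. Let $\nu$ be the projection of $\xi$ on $N(K(s_0),u_0)$, and put $\rho=|\nu|$. Then $\xi-\nu$ is tangent and $\langle\xi,\nu\rangle=\rho^2$. We shall prove
$$
H(p_0,\zeta)\le C'\rho,\qquad C'\text{ independent of }p_0\text{ and }\zeta.\tag{12}
$$

This suffices. Let $b$ attain the minimum in $H$, and put $v=b-C'\nu/\rho$, or $v=b$ if $\rho=0$. Then $v\in F(p_0)$ by Lemma 4.2(a), so $(P_\mu)$ holds throughout $Q\cap\operatorname{dom}V$ with $\mu=C'+\max_QM$. Lemma 4.1 gives (8) from $\bar p$ for a short time. Then (9) shows that $\bar p$ is not bad, a contradiction.

By (11) we may assume $\rho>0$. Below, $h>0$ is small, and $C$ denotes constants depending only on $L$ and $r$.

*A comparison curve.* Choose $z\in K(s_0)$ and $\beta>0$ with $|\beta(z-u_0)-\xi/\rho|\le2$. Put
$$
e=h\beta(z-u_0)+h(c-u_0).
$$
Then $|e-h\xi/\rho|\le3h$. By convexity, $K(s_0)$ contains $u_0+2e$ and a $d$-dimensional ball of radius $rh$ about $u_0+e$.

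Let $y(\cdot)$ be the curve of Proposition 2.2 through $(s_0,u_0+e)$. If $y(s)\pm e'\in K(s)$, then $y(t)\pm e'$ lie within $2L|t-s|$ of $K(t)$. Since $\dot y(t)$ is normal up to sign,
$$
y(s)\pm e'\in K(s)\ \Longrightarrow\ |\langle e',\dot y(t)\rangle|\le2L^2|t-s|\quad\text{for a.e. }t.\tag{13}
$$

*A minimization.* Put $\kappa=\max(2L,224L/r)$. For $p=(s,u)$ write $\tau=s-s_0$ and $R^2=|u-y(s)+e|^2+\kappa^2\tau^2$. Define
$$
\psi(p)=\frac\rho{2h}\big(|u-y(s)|^2-|e|^2+\kappa^2\tau^2\big)-\theta\tau,\qquad\chi(p)=\psi(p)+\langle\zeta,p-p_0\rangle .
$$
Both functions vanish at $p_0$. Expanding gives
$$
\chi=\frac\rho h\Big(\tfrac12R^2+\langle h\xi/\rho-e,\ u-u_0\rangle+\langle e,\ y(s)-y(s_0)\rangle\Big).
$$
Here $|u-u_0|\le2R$. By (13), the last inner product has absolute value at most $L^2\tau^2\le R^2/4$. Hence $\chi\ge\frac\rho hR(R/4-6h)$, which equals $28\rho h$ when $R=28h$. The same expansion and (13) show that $\chi$ is locally $C\rho$-Lipschitz on $\{R<28h\}$.

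On $\{R\le28h\}$, the proximal inequality gives $V+\psi\ge V(p_0)+\chi-O(h^2)$. For small $h$, therefore, $V+\psi$ has a local minimum at some $p_h=(s,u)\in\operatorname{dom}V$ with $R<28h$. There $2L|\tau|\le rh/4$, so Lemma 4.3 leaves two cases.

*Case 1: $\dim K(s)>d$.* The same holds at nearby times by Lemma 4.3, so no point near $p_h$ is bad. Apply Proposition 2.3 to $V-\langle\zeta,\cdot\rangle$ and $\chi$. We get $p'$ within $h$ of $p_h$ and $\zeta'\in\partial^PV(p')$ with $|\zeta'-\zeta|\le C\rho$ and $H(p',\zeta')\le0$.

*Case 2: $y(s)$ is in the relative interior of $K(s)$.* Then (13) applies to a small multiple of $u-y(s)$. Consequently, for $(s',u')$ near $p_h$,
$$
|u'-y(s')|^2=|u'-y(s)|^2+O\big(|s'-s|^2+|u'-u|^2\big).
$$
It follows that
$$
\zeta'=\Big(\theta-\frac\rho h\kappa^2\tau,\ \frac\rho h\,(y(s)-u)\Big)\in\partial^PV(p_h).
$$
The second component is tangent, so $H(p_h,\zeta')\le0$ by (11). The bounds $R<28h$ and $|e-h\xi/\rho|\le3h$ give $|\zeta'-\zeta|\le C\rho$.

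Let $h\to0$ along a subsequence. Since $H$ is lsc, $H(p_0,\zeta'')\le0$ for some $\zeta''$ with $|\zeta''-\zeta|\le C\rho$. This gives (12) with $C'=C(1+\max_QM)$. ∎

## 5 Application to sweeping processes

Let $A_{t,x}=N(C(t,x),\cdot)$, where the sets $C(t,x)$ are nonempty, closed and convex, and
$$
d_H(C(t,x),C(s,x'))\le L_1|t-s|+L_2|x-x'|,\qquad L_2<1.
$$
If $u\in N(C_1,y)$ and $z\in C_2$, then $\langle u,z-y\rangle\le|u|\,d_H(C_1,C_2)$. Adding two such inequalities gives (2), and (1.2) is trivial. For $f$ as in Assumption 2, Theorem 3.1 thus yields existence for the perturbed state-dependent sweeping process in $\mathbb R^n$ (compare [12]). Under Assumption 3, Theorems 3.2 and 4.1 apply as well. For the reduction of Lur'e systems to (1), see [13, Section 5].

## 6 Conclusion

Le's existence theorem, with its original constants, follows from testing the implicit scheme once against the previous point and once against a frozen point of the graph. No weak convergence or operator on a function space is needed. The second test also supplies the initial velocity behind the necessary conditions for Lyapunov pairs. Sufficiency comes from one differential inequality for an inf-convolution, and only an arbitrary threshold in (iv) requires more.
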